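# Backward Search without Reverse Edges: Randomized Single-Target Shortest Paths in Near-Linear Time and O(n) Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** An implicit graph reveals the successors of a vertex but not its predecessors. Guo and Sekerinski showed that graph trimming, which propagates against the edges, still needs only linear time and $O(n)$ space on such a graph with $n$ vertices and $m$ edges. The distances from all vertices to a target also propagate against the edges. To our knowledge, all earlier methods for them either store the transposed graph or have a worst-case time bound that is larger by a polynomial factor. We give three randomized algorithms that use only successor lists and $O(n)$ words of memory.

- For nonnegative real lengths, we compute all distances to a target exactly. Each successor list is read at most $2\ln n+3$ times in expectation, and the expected time is $O((m+n\log n)\log n)$.
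- For unit lengths and indexed successor lists, we perform backward breadth-first search in $\tilde O(n+m)$ work and $\tilde O(D+1)$ depth with high probability, where $D$ is the largest finite distance.
- For integer lengths in $[-W,W]$ without negative cycles, we compute all distances in expected time $O((m+n\log n)\log^3 n\log(nW))$.

As a consequence, arc consistency on integer difference constraints can be enforced in near-linear time and $O(n)$ space, with high probability, when each constraint is visible only from its first variable.

## 1 Introduction

State spaces in verification and planning are usually described by a function POST that generates the successors of a state. An algorithm on such a graph may be able to keep a few words per vertex and still be unable to keep the edges. Forward searches fit these conditions. Backward searches apparently do not, since they ask for predecessors.

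Guo and Sekerinski [1] removed this obstacle for *trimming*, the repeated deletion of vertices that have no successor. Following the arc-consistency algorithm AC-6, each vertex watches one live successor, so $n$ reversed edges replace the whole transposed graph. They contrast this with the backward breadth-first search (BFS) of the Forward-Backward method, for which they regard outgoing lists as insufficient.

The two tasks do differ. A vertex is trimmed when its *last* successor is removed, so it can wait on any one of them. A vertex gets its distance when its *first* successor is reached, and it cannot tell which one that will be. For plain reachability, sequential depth-first search avoids the difficulty [2], but it does not give distances. We show that exact distances do not need the transposed graph either.

### 1.1 An Application of Backward Search

A pattern database [3] tabulates the distance to the goal from every state of an abstract state space. It is normally filled by searching backward from the goal. If the transitions are given by code that cannot be inverted, this requires generating and storing all $m$ edges in order to obtain a table of $n$ entries. The same happens when a model checker computes a shortest path to an error from every state. Our algorithms compute such tables in memory proportional to the table itself.

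### 1.2 The New Method

Each of the three propagation schemes compared in [1] has a counterpart for distances. The counterpart of AC-3 sweeps over all edges until no label changes. That of AC-4 runs Dijkstra's algorithm on the transposed graph. That of AC-6 keeps one supporting edge per vertex and increments the label when no support is left [4]. None is both fast and small, as Table 1 shows.

| Method | On-the-fly | Lengths | Work ($O$) | Space ($O$) |
|---|---|---|---|---|
| AC-3-like | yes | no negative cycle | $n(n+m)$ | $n$ |
| AC-4-like | no | nonnegative | $m+n\log n$ | $n+m$ |
| AC-6-like | yes | unit | $(D+1)(n+m)$ | $n$ |
| Section 4 | yes | nonnegative real | $(m+n\log n)\log n$ | $n$ |
| Section 5, depth $\tilde O(D+1)$ | yes | unit | $(n+m)\operatorname{polylog} n$ | $n$ |
| Section 6 | yes | integer, no negative cycle | $(m+n\log n)\log^3 n\log(nW)$ | $n$ |

*Table 1. Computing all distances to a target. The last three methods are randomized.*

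Upper bounds on these distances travel against the edges, but lower bounds travel along them. If $u$ is at distance $d(u)$ from the target and $w$ is at distance $\delta(u,w)$ from $u$, then

$$d(w)\ \ge\ d(u)-\delta(u,w). \tag{1}$$

A forward A\* search [5] from $u$ finds $d(u)$. Apart from ties, it expands exactly the vertices whose current lower bound is improved by (1). The right side of (1) does not depend on earlier searches. So if the sources are taken in random order, the bound of $w$ is a running maximum of a randomly permuted sequence, and it changes only $O(\log n)$ times.

Reusing (1) between searches is a known technique of heuristic search [6, 7, 8]. The running-maximum argument is the one behind Cohen's least-element lists [9]. We combine the two, control the ties, and develop a budgeted version in which all sources search at once.

### 1.3 On-the-fly Property

We call an algorithm *on-the-fly* if it accesses edges only through POST and keeps $O(n)$ words. A pass over all edges is possible in this model, so semi-streaming algorithms can be simulated in $\tilde O(n)$ space. The recent algorithms of [10] for directed reachability and shortest paths use $n^{1/3+o(1)}$ passes. We obtain a logarithmic overhead by choosing adaptively which list to read next.

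### 1.4 Contribution

- For nonnegative lengths, backward Dijkstra search can be done on-the-fly with $O(\log n)$ expected expansions of each vertex (Theorems 1 and 2).
- A budgeted variant handles all monotone constraints that do not increase the propagated value (Theorem 4). For unit lengths and indexed lists, it matches the work and depth of ordinary parallel BFS up to polylogarithmic factors (Theorem 5).
- Shortest paths with negative integer lengths, and arc consistency on integer difference constraints, can be computed on-the-fly in randomized near-linear time (Theorem 7 and Corollary 1).

Section 2 fixes the model, and Section 3 relates distances to arc consistency. Sections 4 to 6 give the algorithms. Section 7 reviews related work, and Section 8 concludes.

## 2 Preliminaries

Let $G=(V,E)$ be a directed graph with $V=\{1,\dots,n\}$, $n\ge2$, and edge lengths $\ell$. We write $\delta(u,w)$ for the distance from $u$ to $w$, and $d(v)=\delta(v,t)$ for the distance to the target $t$. A set of targets is handled by joining them to a new vertex. The out-degree of $v$ is $\deg(v)$, and $G[U]$ is the subgraph induced by $U$.

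### 2.1 Graph Storage

A call POST$(v)$ lists the edges leaving $v$ with their lengths, in constant time per edge. Such a call is an *expansion* of $v$. If the graph is given only by an initial vertex, one forward traversal with a dictionary numbers its vertices. For the parallel algorithm we assume *indexed* lists: $\deg(v)$ and the $i$-th successor of $v$ are available in constant time, as in the compressed sparse row format.

### 2.2 Complexity Analysis

Space is counted in words of writable memory. A word holds a vertex name or a number. Real lengths are only added, subtracted and compared. Uniform and geometric random variables are drawn in constant time.

Parallel bounds use the work-depth model, with concurrent reads and concurrent writes of a common value. Each worker has $O(1)$ private words in addition to the shared space.

The notation $\tilde O$ hides powers of $\log n$. *With high probability* means with probability at least $1-n^{-C}$ for any fixed $C$. We write $H_n=\sum_{i\le n}1/i\le 1+\ln n$.

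## 3 Backward Search as Arc Consistency

Give each vertex $v$ a variable $x_v$ whose domain is an integer interval $[lo(v),hi(v)]$. Give each edge $e=(v,w)$ a *monotone constraint*

$$x_w\ \ge\ \gamma_e(x_v), \tag{2}$$

where $\gamma_e$ is nondecreasing. The case $\gamma_e(x)=x-\ell(e)$ is the *difference constraint* $x_v-x_w\le\ell(e)$.

The following facts are standard; see [11] for monotone constraints. Solutions are closed under pointwise maximum and minimum. A value $y$ of $v$ has a support on $e$ exactly when $\gamma_e(y)$ is at most the largest value of $w$. A value $y$ of $w$ has a support exactly when it is at least $\gamma_e$ of the smallest value of $v$. Hence nonempty domains are arc-consistent exactly when their maxima form a solution and their minima form a solution. Enforcing arc consistency thus amounts to finding the least and greatest solutions.

The least solution is found by propagating along the edges. The greatest solution is the difficult half. For satisfiable difference constraints it is

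$$x_v=\min_w\,\big(\delta(v,w)+hi(w)\big),$$

which is the distance to a new target joined from each $w$ by an edge of length $hi(w)$.

We approach the greatest solution from below. We keep a solution $\pi$, raise one variable as far as possible, and propagate the change forward.

## 4 Backward Search with Nonnegative Lengths

We first normalize the lengths. Replace each length $\ell$ by the triple $(0,\ell,1)$. Append to the list of each $v\ne t$ an edge to $t$ of length $(1,0,0)$. Triples are added componentwise and compared lexicographically.

All lengths are now positive and every $d(v)$ is finite. The original distance is the middle component if the first is $0$, and is infinite otherwise. This transformation is applied during each call of POST and needs no storage.

### 4.1 The Sequential Algorithm

Algorithm 1 keeps a lower bound $\pi(v)$ and two bits per vertex. The bit *solved* says that the bound is exact. The bit *low* says that the bound is known to be too small.

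```
Algorithm 1: Sequential backward search
 1  for v in V: π(v) := 0; low(v) := 0; solved(v) := (v = t)
 2  for u in V, in uniformly random order: Search(u)

    procedure Search(u)            // g is ∞ on untouched vertices
 3    g(u) := 0; Q := {u}; C := ∅
 4    loop
 5      remove from Q a vertex z with lexicographically least
            key (g(z) + π(z), low(z), π(z))
 6      if solved(z): exit the loop
 7      add z to C
 8      for (w, ℓ) in POST(z) with w ∉ C and g(z) + ℓ < g(w):
            g(w) := g(z) + ℓ; parent(w) := z; add w to Q
 9    F := g(z) + π(z); P := the parent path from u to z
10    for w in C:
11      if g(w) + π(w) < F: π(w) := F − g(w); low(w) := 0
12      else if w ∉ P: low(w) := 1
13      if w ∈ P: solved(w) := true; next(w) := successor of w on P
```

**Correctness.** The invariant between searches has three parts.

- (I1) $\pi(v)\le\ell(v,w)+\pi(w)$ for every edge, and $\pi\le d$.
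- (I2) If $v$ is solved, then $\pi(v)=d(v)$.
- (I3) If $low(v)=1$, then $\pi(v)<d(v)$.

It holds after line 1. In the next two lemmas we assume it at the start of Search$(u)$. There, $\pi$ and *low* denote the values at that moment, and $f(w)=\delta(u,w)+\pi(w)$.

**Lemma 1.** *We have $F=d(u)$. Every $w\in C$ has $g(w)=\delta(u,w)$ and $f(w)\le F$. For every $w\in V$, the search replaces $\pi(w)$ by $\max\{\pi(w),\,d(u)-\delta(u,w)\}$.*

*Proof.* By (I1), the lengths $\ell(v,w)+\pi(w)-\pi(v)$ are nonnegative. Lines 3–8 are Dijkstra's algorithm for these lengths, with a particular rule for ties. So vertices are removed in nondecreasing order of $f$, each with $g(w)=\delta(u,w)$, and every $w$ with $f(w)<F$ is in $C$.

The loop ends at the latest when $t$ is removed, so $F\le f(t)=d(u)$. By (I2), $F=\delta(u,z)+d(z)\ge d(u)$. The last claim now follows from line 11. ∎

Vertices with $f(w)=F$ are expanded without being raised. The last two components of the key limit these expansions.

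**Lemma 2 (Ties).** *Let $x\in C$ and $f(x)=F$. Then $low(x)=0$. If moreover $\pi(x)=d(x)$, then $x\in P$.*

*Proof.* Just before $x$ is removed, let $y$ be the first vertex outside $C$ on a shortest path from $u$ to $t$. Then $y\in Q$, and

$$g(y)+\pi(y)\ \le\ \delta(u,y)+d(y)=F.$$

Since $x$ has the least key, equality holds. Thus $\pi(y)=d(y)$, and (I3) gives $low(y)=0$. Comparing the second components of the keys gives $low(x)=0$.

Now suppose that $\pi(x)=d(x)$, and fix a shortest path from $x$ to $t$. By (I1), $\pi=d$ along the whole path. Just before any later removal, let $y$ be the first vertex of this path outside $C$. It exists because $t$ never enters $C$, and $y\ne x$. Its predecessor has been expanded, so $y\in Q$ and

$$g(y)+\pi(y)\ \le\ \delta(u,x)+\delta(x,y)+d(y)=F.$$

Also $low(y)=0$ by (I3), and $\pi(y)<\pi(x)$ because lengths are positive. So $y$ has a smaller key than $x$ had.

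Consequently, every vertex removed after $x$ has a smaller key than $x$ had. No vertex had such a key when $x$ was removed. Its key and parent were therefore last set during the expansion of $x$ or of a later vertex. By induction, every vertex removed after $x$ descends from $x$ through parent pointers. This includes the final vertex $z$, so $x\in P$. ∎

**Theorem 1 (Soundness and Completeness).** *For nonnegative real lengths and any order of the sources, Algorithm 1 terminates with $\pi=d$, and the pointers* next *form a shortest-path tree into $t$.*

*Proof.* By the triangle inequality, the function $w\mapsto d(u)-\delta(u,w)$ satisfies both conditions of (I1). So does its maximum with $\pi$. By Lemma 1, (I1) is preserved.

For $w\in P$, the new bound is $F-g(w)$. This is the length of a walk that follows $P$ from $w$ to $z$ and then takes a shortest path to $t$. By (I1) it equals $d(w)$, so (I2) is preserved and the edge to $next(w)$ starts a shortest path.

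Line 12 sets $low(w)$ only when $\pi(w)<d(w)$, by Lemma 2. Line 11 clears the bit whenever $\pi(w)$ changes. So (I3) is preserved.

Finally, $u$ is solved after Search$(u)$. The pointers are acyclic because lengths are positive. ∎

**Complexities.**

**Theorem 2.** *For nonnegative real lengths, Algorithm 1 expands each vertex at most $2H_n+1$ times in expectation. With high probability, every vertex is expanded $O(\log n)$ times. The expected time is $O((m+n\log n)\log n)$ and the space is $O(n)$.*

*Proof.* Fix $w$, and put $k(u)=d(u)-\delta(u,w)$, which is $-\infty$ if $u$ does not reach $w$. These values depend only on the graph. Let $u_1,\dots,u_n$ be the random order. By Lemma 1, after $i$ searches,

$$\pi(w)=\max\{0,k(u_1),\dots,k(u_i)\}.$$

Order the vertices by $k$, breaking ties by name. Search $i$ can raise $\pi(w)$ only if $u_i$ is the largest of $u_1,\dots,u_i$. For a uniform permutation these events are independent, with probabilities $1/i$. Hence the number $R$ of raises has expectation at most $H_n$, and is $O(\log n)$ with high probability by a Chernoff bound.

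An expansion of $w$ that does not raise $\pi(w)$ has $f(w)=F$. By Lemma 2, it requires $low(w)=0$. Afterwards, either $w$ is solved and is never expanded again, or $low(w)=1$ until the next raise. So there is at most one such expansion for each of the $R+1$ values of $\pi(w)$. In total, $w$ is expanded at most $2R+1$ times.

With a Fibonacci heap [12], a search takes time $O\big(1+\sum_{w\in C}(\deg(w)+\log n)\big)$. This includes resetting $g$ on the touched vertices. Summation gives the time bound. The permutation, the heap and the vertex records take $O(n)$ words. ∎

The order matters. Suppose each $u_i$, $i\le j$, has just an edge of length $1$ to $w$ and an edge of length $i+1$ to $t$, and $d(w)=j+1$. The order $u_1,\dots,u_j$ expands $w$ in all $j$ searches.

## 5 Backward Search with Budgets

Algorithm 1 runs its searches one after another, and its rule for ties imitates depth-first search. We now remove both dependencies. All sources search simultaneously, and each stops when a random budget is spent. No search has to find a path to the target.

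The method applies to every *lossy network*. This is a network of constraints (2) with domains $[0,hi(v)]\subseteq[0,h]$, where $h\ge2$ and $0\le\gamma_e(x)\le x$. We assume that each $\gamma_e$ is supplied by POST and can be evaluated in constant time. The zero vector is a solution. Let $x^*$ be the greatest solution.

For example, take $hi(t)=0$ and $hi(v)=h$ elsewhere. The maps $\gamma_e(x)=\max\{0,x-1\}$ give $x^*=\min\{d,h\}$ for unit lengths. The maps that keep $x$ if $x>\ell(e)$ and return $0$ otherwise give bottleneck distances, capped at $h$.

### 5.1 The Budgeted Algorithm

Put $a=1+m/n$, and give $v$ the weight $\mu(v)=1+\lfloor\deg(v)/a\rfloor$. Then $\mu(V)\le2n$ and $\deg(v)<a\mu(v)$.

For $0\le\beta\le h$, let $k_{u,\beta}(w)$ be the largest value obtained by passing $\beta$ through the maps along a walk from $u$ to $w$. It is $0$ if there is no such walk. The vector $k_{u,\beta}$ is the least nonnegative vector that satisfies (2) and has $x_u\ge\beta$. Therefore

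$$\beta\le x^*(u)\iff k_{u,\beta}\le hi\iff k_{u,\beta}\text{ is a solution}. \tag{3}$$

Given a solution $\pi$, define

$$N(u,\beta)=\{w: k_{u,\beta}(w)>\pi(w)\}.$$

We say that $\beta$ *passes* with budget $b$ if $\mu(N(u,\beta))\le b$ and $k_{u,\beta}\le hi$. The passing values form an interval that starts at $0$.

The test only needs to explore $N(u,\beta)$. Indeed, suppose the value carried along a walk is at most $\pi$ at some vertex. Since $\pi$ is a solution, it is at most $\pi$ at every later vertex. So we propagate forward from $u$, discard values that do not exceed $\pi$, and always take the largest pending value. As $\gamma_e(x)\le x$, this value is final. Before expanding its vertex, we reject if the value exceeds $hi$ or the total weight taken exceeds $b$.

```
Algorithm 2: Budgeted backward search
1  π := 0
2  repeat Θ(log² n) times:
3    π' := π
4    for every u in V, independently:
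5      draw J with Pr[J ≥ j] = 2^(−j) for 0 ≤ j ≤ ⌈log₂ n⌉, J ≤ ⌈log₂ n⌉
6      b(u) := min{2n, 8 μ(u) 2^J}
7      find by binary search the largest β that passes with budget b(u)
8      for w in N(u, β): π'(w) := max{π'(w), k_{u,β}(w)}
9    π := π'
```

**Correctness.** By (3), $\pi$ is always a solution, so $\pi\le x^*$. Let

$$U=\{u:\pi(u)<x^*(u)\},\qquad k_u=k_{u,x^*(u)},\qquad N(u)=N(u,x^*(u)).$$

Since $k_u\le x^*$, we have $u\in N(u)\subseteq U$ for $u\in U$. For $u\notin U$ we have $k_u\le\pi$, so $N(u)$ is empty. These sets only shrink. Primes denote their values after a round.

**Lemma 3.** *Conditioned on the state before a round,*

$$\mathbb E\sum_{u\in U}\mu(u)\frac{\mu(N'(u))}{\mu(N(u))}\ \le\ \frac{\mu(U)}4 .$$

*Proof.* Call $u\in U$ *lucky* if $b(u)\ge\mu(N(u))$, and let $p_u$ be the probability of this event. These events are independent. Since $\mu(N(u))\le2n$, lines 5–6 give

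$$p_u=1\quad\text{or}\quad p_u\ge\frac{4\mu(u)}{\mu(N(u))}. \tag{4}$$

A lucky source finds $\beta=x^*(u)$, and then $\pi'\ge k_u$.

Fix $w\in U$. List the sources $u$ with $w\in N(u)$ as $u_1,u_2,\dots$ in nonincreasing order of $k_u(w)$. If any of $u_1,\dots,u_i$ is lucky, then $w\notin N'(u_i)$. Hence

$$\sum_i\frac{\mu(u_i)}{\mu(N(u_i))}\Pr[w\in N'(u_i)]\ \le\ \frac14\sum_i p_{u_i}\prod_{j<i}(1-p_{u_j})\ \le\ \frac14 .$$

In the first step, terms on the left with $p_{u_i}=1$ vanish, and (4) bounds the others. The second step holds because the middle sum is the probability that some $u_i$ is lucky. Multiply by $\mu(w)$ and sum over $w\in U$. ∎

**Theorem 3 (Soundness and Completeness).** *On a lossy network, Algorithm 2 always returns a solution. With high probability it returns $x^*$.*

*Proof.* Consider

$$\Phi=\sum_{u\in U}\mu(u)\big(1+\ln\mu(N(u))\big)\ \le\ (1+\ln 2n)\,\mu(U).$$

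Put $q_u=\mu(N'(u))/\mu(N(u))$. The term of $u$ decreases by at least $\mu(u)(1-q_u)$. For $q_u>0$ this follows from $-\ln q_u\ge1-q_u$. For $q_u=0$ the term disappears. By Lemma 3,

$$\mathbb E\,\Phi'\ \le\ \Phi-\tfrac34\mu(U)\ \le\ \Big(1-\frac{3}{4(1+\ln 2n)}\Big)\Phi .$$

Initially $\Phi=O(n\log n)$, and $\Phi\ge1$ whenever $U\ne\emptyset$. By Markov's inequality, $U$ is empty after $O(\log^2n)$ rounds with high probability. ∎

**Complexities.** We have $\mathbb E\,b(u)=O(\mu(u)\log n)$. The variables $b(u)/2n$ are independent and lie in $[0,1]$. By a Chernoff bound, with high probability every round has

$$\sum_u b(u)=O(n\log n). \tag{5}$$

**Theorem 4.** *With high probability, arc consistency on a lossy network can be enforced on-the-fly in time $O((m+n\log n)\log^3n\log h)$.*

*Proof.* A test with budget $b$ expands at most $b$ vertices and traverses at most $ab$ edges. With a Fibonacci heap it takes time $O(b(a+\log n))$. Each source makes $O(\log h)$ tests per round. Now apply (5) and Theorem 3. Run one after another, the tests share $O(n)$ words. ∎

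### 5.2 The Parallel Algorithm

**Theorem 5.** *For unit lengths and indexed successor lists, all distances to a target can be computed with $O(n)$ shared words, $\tilde O(n+m)$ work and $\tilde O(D+1)$ depth, with high probability. Here $D$ is the largest finite distance to the target, and need not be known.*

*Proof.* Fix $h\le2n$, and apply Algorithm 2 with $x^*=\min\{d,h\}$. Here $k_{u,\beta}(w)=\max\{0,\beta-\delta(u,w)\}$. A test is a forward BFS of at most $h$ levels that admits $w$ at level $i$ only if $\beta-i>\pi(w)$.

By (5), prefix sums split the sources of a round into $O(\log n)$ groups, each of total budget at most $4n$. We process the groups in turn. Within a group, the tests run in lockstep. The visited pairs (source, vertex) are kept in a parallel 2-3 tree [13], which has linear size and supports batches of operations with polylogarithmic depth and polylogarithmic work per item.

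Consider one BFS level. Prefix sums over the degrees of the frontier pairs number the edges to be examined, and a worker locates its edge by binary search. An edge *proposes* $(u,w)$ if $w$ is admissible and not yet visited from $u$.

There may be many more than $n$ proposals, so we find the distinct ones without storing them all. For $j=1,\dots,\lceil\log_2 (n+1)\rceil$, we build the sorted array of distinct pairs

$$(u,\ \text{the first }j\text{ bits of }w).$$

To go from $j-1$ to $j$, each proposal is regenerated. It finds its prefix by binary search and marks one of the two extensions. Prefix sums compact the marked extensions. A source with more than $b(u)$ prefixes fails its test and is dropped. So every array has size $O(n)$.

Before the next level, we also drop sources that have reached the target or exceeded their weight budget.

A level thus has polylogarithmic depth, and polylogarithmic work per frontier pair and examined edge. A test from $u$ examines at most $a\,b(u)$ edges. Line 8 is carried out by rerunning the last passing tests and sorting the $O(n)$ resulting pairs by vertex. By (5), all rounds together take $\tilde O(n+m)$ work and $\tilde O(h)$ depth.

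Finally, try $h=2,4,8,\dots$ until no vertex receives the value $h-1$, or $h>n$. At that point the vertices with value $h$ cannot reach the target, and $h=O(D+1)$. ∎

## 6 Backward Search with Negative Lengths

Let the lengths be integers in $[-W,W]$, $W\ge1$, with no negative cycle. We follow the scaling and decomposition framework of Bernstein, Nanongkai and Wulff-Nilsen [14], with the recursion of Bringmann, Cassis and Fischer [15]. Their decompositions grow balls in both directions. Algorithm 1 cannot replace each of those backward searches, because its cost is not proportional to the size of the ball. We therefore use a decomposition that removes only forward balls and needs just $O(\log n)$ backward searches.

### 6.1 The Decomposition

In an ordered partition, an edge is *late* if it leads from a later part to an earlier part.

**Lemma 4.** *Let $G[U]$ have nonnegative integer lengths $c^+$, let $k=|U|\ge2$, and let $\Delta$ be a positive integer. An ordered partition of $U$ with the following properties can be computed on-the-fly.*

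1. *Every part has at most $0.9k$ vertices, except possibly one part, the* core. *Any two vertices of the core are within distance $4\Delta$ of each other in $G[U]$.*
2. *Each edge $e$ is late with probability $O(c^+(e)\log n/\Delta)$.*

*The expected time is $O\big(\log^2 n\sum_{v\in U}(\deg(v)+\log n)\big)$.*

*Proof.* In this proof, $\delta$ refers to $c^+$ in $G[U]$. Let

$$\mathrm{Out}(v)=\{w:\delta(v,w)\le\Delta\},\qquad \mathrm{In}(v)=\{w:\delta(w,v)\le\Delta\}.$$

Every radius $\rho$ below is a fresh exponential variable with rate $\lambda=10\ln n/\Delta$. Only its integer part matters. One attempt has four steps.

1. Sample $\Theta(\log n)$ uniform vertices of $U$, and run Algorithm 1 with each as target. Count for each $v$ the samples in $\mathrm{Out}(v)$. Call $v$ *light* if they are at most three quarters of all samples.
2. While a light vertex $v$ remains, remove its forward ball of radius $\rho$ in the remaining graph. Let $R$ be what is left at the end.
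3. If $|R|\le0.9k$, put $K=\emptyset$. Otherwise choose $x\in R$ uniformly, and put $K=\{v\in R:\delta(x,v)\le\Delta+\rho\}$.
4. Output $R\setminus K$, then the core $K$, then the balls in reverse order of removal. Omit empty parts.

Accept if every part other than $K$ has at most $0.9k$ vertices, and $\delta(v,x),\delta(x,v)\le2\Delta$ for all $v\in K$. Otherwise repeat. Checking this needs one more run of Algorithm 1. An accepted partition has property 1.

*An attempt is accepted with probability at least $1/3$.* By Hoeffding's inequality, with probability at least $0.98$ all light vertices have $|\mathrm{Out}(v)|\le0.8k$ and all others have $|\mathrm{Out}(v)|\ge0.7k$. With probability at least $0.99$, all radii are at most $\Delta$. Under these two events, every removed ball has at most $0.8k$ vertices.

Suppose that $|R|>0.9k$. Then $R\setminus K$ avoids $\mathrm{Out}(x)$, so it has at most $0.3k$ vertices. Every $v\in R$ has $|\mathrm{Out}(v)\cap R|\ge0.6k$. Counting pairs gives $\mathbb E|\mathrm{In}(x)|\ge0.6k$, so $|\mathrm{In}(x)|>0.3k$ with probability at least $3/7$. In that case $\mathrm{In}(x)$ meets $\mathrm{Out}(v)$ for every $v\in R$, and hence $\delta(v,x)\le2\Delta$. The acceptance probability is at least $0.98\cdot\frac37-0.01>\frac13$.

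*Late edges.* An edge $e=(v,w)$ becomes late in step 2 only if a ball takes $v$ and leaves $w$ in the remaining graph. Given that a ball takes $v$, this has probability at most $\lambda c^+(e)$, because $\rho$ is memoryless. The vertex $v$ is taken at most once.

The edge becomes late in step 3 only if $\rho$ falls in a fixed interval of length at most $c^+(e)$. This also has probability at most $\lambda c^+(e)$. Conditioning on acceptance multiplies the sum by at most $3$, which proves property 2.

Step 2 expands each vertex at most once. The time is therefore dominated by step 1, to which Theorem 2 applies. ∎

### 6.2 The Scaling Algorithm

For an integer potential $p$, put

$$\ell_p(v,w)=2n\,\ell(v,w)+p(v)-p(w).$$

Start with $p=0$ and the least power of two $B$ with $B\ge nW$. A *stage* turns the guarantee $\ell_p\ge-2B$ into $\ell_p\ge-B$. We then halve $B$, and stop after the stage with $B=1$.

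Within a stage, let $c=\ell_p+B$ and $c^+=\max\{c,0\}$. Then $c\ge-B$, and

$$\text{every closed walk with }j\text{ edges has }c\text{-length at least }jB. \tag{6}$$

Let $\varphi_U(w)\in[-nB,0]$ be the least $c$-length of a path in $G[U]$ that ends at $w$, the empty path included. Since $c(v,w)+\varphi_V(v)-\varphi_V(w)\ge0$, adding $\varphi_V$ to $p$ completes the stage. Algorithm 3 computes it as Fix$(V,\kappa)$, where $\kappa$ is the least power of two with $\kappa\ge n$.

```
Algorithm 3: Fix(U, κ)                    // all edges are those of G[U]
 1  if |U| = 1: return 0
 2  if κ < 8: ψ := 0; call the edges with c < 0 late
 3  else:
 4    compute U₁, …, U_q by Lemma 4 with Δ = κB/8
 5    for each i: ψ := Fix(Uᵢ, κᵢ) − i(n+1)B on Uᵢ,
          where κᵢ = κ/2 for the core and κᵢ = κ otherwise
 6  φ := 0 on U; make every vertex of U active
 7  while some vertex is active:                      // one sweep
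 8    while some vertex is active:
 9      deactivate an active v with least φ(v) − ψ(v)
10      relax the edges leaving v that are not late
11    relax the late edges leaving the vertices chosen in this sweep
12  return φ
```

To relax $(v,w)$ means the following: if $\varphi(v)+c(v,w)<\varphi(w)$, lower $\varphi(w)$ to this value and make $w$ active.

After the last stage, the lengths $\ell_p+1$ are nonnegative. Algorithm 1 computes the distances $d'$ to $t$ for these lengths, and we return

$$\big\lfloor (d'(v)-p(v)+p(t))/(2n)\big\rfloor .$$

**Correctness.**

**Theorem 6 (Soundness and Completeness).** *If there is no negative cycle, Fix$(U,\kappa)$ returns $\varphi_U$, and the scaling algorithm returns $d$.*

*Proof.* We use induction on the recursion. Every edge that is not late satisfies $c(v,w)+\psi(v)-\psi(w)\ge0$. In line 2 this is immediate. Inside a part it follows from the induction hypothesis. From an earlier part to a later part, the left side is at least $-B-nB+(n+1)B=0$.

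So lines 8–10 are Dijkstra's algorithm. They choose each vertex at most once per sweep, and leave every edge that is not late relaxed. By induction on $i$, after lines 8–10 of sweep $i$, the label $\varphi(w)$ is at most the length of every path to $w$ with fewer than $i$ late edges. Each label is always the length of a walk. Hence the procedure ends with $\varphi=\varphi_U$.

Finally, a simple path $P$ from $v$ to $t$ has length $2n\,\ell(P)+|P|+p(v)-p(t)$ under $\ell_p+1$, and $0\le|P|<n$. The returned value is therefore $d(v)$. ∎

**Complexities.**

**Theorem 7.** *For integer lengths in $[-W,W]$ without negative cycles, all distances to a target can be computed on-the-fly in expected time $O((m+n\log n)\log^3n\log(nW))$.*

*Proof.* We claim that in every call Fix$(U,\kappa)$, each simple path of nonpositive $c$-length in $G[U]$ has at most $\kappa$ edges. This holds in the first call and is inherited by subsets. For the core, close such a path by a return path of length at most $4\Delta=\kappa B/2$. By (6), the path has at most $\kappa/2$ edges.

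For each $w\in U$, fix a simple path attaining $\varphi_U(w)$ before the partition is drawn, and let $\eta(w)$ be its number of late edges. By the claim and $c\ge-B$, its $c^+$-length is at most $\kappa B=8\Delta$. Lemma 4 gives $\mathbb E\,\eta(w)=O(\log n)$. In the case of line 2, $\eta(w)<8$.

By the proof of Theorem 6, $\varphi(w)$ is final after lines 8–10 of sweep $\eta(w)+1$. So lines 7–11 expand $w$ at most $2(\eta(w)+1)$ times, and their expected cost is within the bound of Lemma 4.

Each recursive call halves $\kappa$ or multiplies $|U|$ by at most $0.9$. The recursion thus has $O(\log n)$ levels, and the sets on one level are disjoint. There are $O(\log(nW))$ stages. This gives the time bound.

For the space, store each $U$ as an interval of one permutation of $V$, together with the inverse permutation. The pending calls keep only the boundaries of their parts, and there are $O(n)$ of these in total. Disjoint parts share one array for their results. Lengths, membership in $U$ and lateness are computed from vertex data when an edge is generated. ∎

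**Corollary 1.** *Consider $m$ difference constraints on $n$ integer variables with interval domains, with all constants and bounds in $[-W,W]$. Suppose that $x_v-x_w\le\ell$ is listed only by POST$(v)$. With high probability, arc consistency can be enforced, or unsatisfiability reported, in time $\tilde O((n+m)\log(nW))$ and $O(n)$ words.*

*Proof.* Add the target of Section 3. Run the scaling algorithm $O(\log n)$ times, stopping each run at twice its expected time bound. Accept a completed run only if one pass confirms $\ell_p+1\ge0$. This inequality excludes negative cycles, since a simple cycle has at most $n$ edges. If there is no negative cycle, some run is accepted with high probability.

Report unsatisfiability if no run is accepted, or if $d(v)<lo(v)$ for some $v$. Otherwise $d$ is the greatest solution. The least solution is $w\mapsto\max_v(lo(v)-\delta(v,w))$. One forward Dijkstra search from all vertices finds it, using the nonnegative lengths $\ell(v,w)+d(w)-d(v)$. ∎

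## 7 Related Work

### 7.1 Heuristic Search and Random Orders

Hierarchical A\* [6] and Adaptive A\* [7] update their heuristics by (1). Tree Adaptive A\* [8] also stops on previously found shortest paths, and is the closest predecessor of our procedure Search. These methods speed up a given sequence of queries. We know of no earlier near-linear bound for obtaining all distances from them.

Cohen [9] runs pruned Dijkstra searches from sources in random order and bounds the visits to each vertex by $O(\log n)$. Theorem 2 applies her argument to the quantities $d(u)-\delta(u,w)$, whose first term is found only during the search.

Updating a heuristic after a truncated search is the idea of Real-Time Adaptive A\* [7]. Our budgets spend about equal effort on every scale, like the restart strategy of Luby, Sinclair and Zuckerman [16].

### 7.2 Graph Search with Limited Memory

The semi-streaming algorithms of [10, 17] for directed graphs have weaker access to the input than ours and take polynomially many passes. Function inversion [18, 19] offers another route, since predecessors are preimages of the map from edges to their heads. With an index of $\tilde O(n)$ words, its known query bounds are polynomial in $m/n$. Our algorithms never list predecessors.

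Parallel algorithms based on shortcuts [20] attain sublinear depth on graphs of any diameter, and they search in both directions. Theorem 5 matches ordinary BFS, and gives no sublinear depth when $D$ is close to $n$.

## 8 Conclusions

Exact distances to a target can be computed from successor lists in $O(n)$ space and randomized near-linear time. For nonnegative lengths the overhead is one logarithmic factor. Parallel BFS and polynomially bounded negative integer lengths cost polylogarithmic factors. These results are theoretical, and we have not evaluated the algorithms experimentally.

Three questions remain. We do not know whether the logarithm in Theorem 2 is necessary, or whether a deterministic algorithm can match it. We also do not know whether the two kinds of backward propagation can be mixed. In a reachability game some vertices wait for their last successor, as in trimming, and others for their first, as here. Neither method by itself solves such games on-the-fly in near-linear time.
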